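# A SHORT PROOF OF THE UNIQUENESS THEOREM FOR THE CANONICAL POLYADIC DECOMPOSITION WITH MISSING FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a third-order tensor whose third factor matrix has full column rank and of which only some mode-3 fibers are observed. Sørensen and De Lathauwer showed that its Canonical Polyadic Decomposition (CPD) is determined by these fibers under two conditions, one on the observed 2 × 2 minors and one on the connectivity of a graph. We prove this theorem by counting dimensions and comparing ratios along the edges of the graph. No permutation lemma, coupled decomposition or matrix completion theorem is needed. Under their stronger rank condition on the minors, a single determinant identity also gives exact recovery by one EigenValue Decomposition (EVD). The preprint version of their paper further states that the two conditions are necessary. We show by example that neither is. Still assuming full column rank, we obtain a necessary and sufficient condition from the same short argument.

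**Key words.** tensors, polyadic decomposition, fiber sampling, uniqueness, rank-1 completion.

**AMS subject classifications.** 15A69, 15A23, 15A83

## 1. Introduction.

In many measurement settings a tensor is acquired one fiber at a time, and some fibers are never acquired. One then asks whether the available fibers determine the rank-1 terms of the tensor. Sørensen and De Lathauwer [14] gave a deterministic answer for the CPD in the case where the factor matrix $\mathbf C$ of the fiber mode has full column rank. Related questions have been studied for regular sampling patterns [7] and for tensor trains [12].

The main result of [14] is its Theorem 3.5, together with the more easily checked version in its Theorem 3.6. It extends the uniqueness conditions of Jiang and Sidiropoulos [5] and De Lathauwer [1] for fully observed tensors; see also [2]. The proof in [14], the only one for missing fibers that we know of, rests on three outside results. These are Kruskal's permutation lemma [10], a uniqueness theorem for coupled CPD [13], and a theorem on rank-1 completion [4]. The accompanying algorithm also draws on the compound matrix theory of [3].

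Our first purpose is to dispense with all of these. Any competing decomposition supplies a basis for the range of the observed data, and the minor condition leaves only one possible basis, up to order and scaling. Connectivity then determines each term from its observed part. The whole proof consists of identity (2.3) and the two short arguments in Sections 3.2 and 3.3. It gives the "if" part of [14, Theorem 3.5] and all of [14, Theorem 3.6], with no added hypothesis. Identity (2.3) also yields the EVD-based recovery under the hypotheses of the latter theorem.

Our second purpose is to settle the converse. The "only if" part of [14, Theorem 3.5] is false as stated. For one $4\times4$ sampling pattern it fails even for generic factor matrices with two columns. Theorem 3.4 below replaces it by an exact characterization, again for $\mathbf C$ of full column rank. These comments and all numbering refer to the preprint [14]; we have not compared it with the revised journal version [15].

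The devices we use are known ones. Looking for the rank-1 matrices in the range of an unfolding is the approach of [1] and [9], and Johnston, Lovitz and Vijayaraghavan [6] develop it for general conic varieties. The simplification comes from applying this idea directly to the incomplete slices. Propagation along a bipartite graph is standard in rank-1 completion [4, 8]. Condition (3.1) and the proof of its necessity adapt the fully observed case [5]. Section 4 uses the linearization of [1] and the matrix pencil method of [11]. None of these works is needed to check the proofs.

Section 2 fixes the model and derives the determinant identity. Uniqueness and the counterexamples are treated in Section 3, and computation in Section 4.

**Notation.** All scalars are complex. We write $\mathbf a_r$ for column $r$ of $\mathbf A=(a_{ir})$, $\mathbf e_i$ for the $i$th unit vector, $\circ$ for the outer product and $\dagger$ for the pseudoinverse. For $\mathbf d\in\mathbb C^R$, the number of nonzero entries is $\omega(\mathbf d)$, and $\mathbf d^{(2)}=(d_rd_s)_{r<s}$. Thus $\mathbf d^{(2)}=\mathbf 0$ exactly when $\omega(\mathbf d)\le1$.

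## 2. Algebraic Prerequisites.

### 2.1. Decompositions with missing fibers.

Fix a Polyadic Decomposition (PD)

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r\in\mathbb C^{I\times J\times K}\tag{2.1}$$

with $R\ge1$ nonzero terms and factor matrices $\mathbf A,\mathbf B,\mathbf C$. It is a CPD if no PD of $\mathcal X$ has fewer terms, and $R$ is then the rank of $\mathcal X$. The fiber $(x_{ijk})_{k=1}^K$ is observed when $(i,j)$ belongs to a given set $\Omega$.

For an $I\times J$ matrix $\mathbf Z$, let $\mathbf Z_\Omega\in\mathbb C^\Omega$ be the vector of its entries in $\Omega$. Call a vector in $\mathbb C^\Omega$ *completable* if it equals $\mathbf Z_\Omega$ for some $\mathbf Z$ of rank at most 1. The observed fibers are the rows of

$$\mathbf Y=\boldsymbol\Phi\mathbf C^T,\qquad \boldsymbol\Phi=[\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_R],\qquad \boldsymbol\varphi_r=(\mathbf a_r\mathbf b_r^T)_\Omega .\tag{2.2}$$

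A *competitor* is a list of at most $R$ rank-1 tensors $\hat{\mathbf a}_r\circ\hat{\mathbf b}_r\circ\hat{\mathbf c}_r$ whose sum agrees with $\mathcal X$ on the observed fibers. It gives a factorization $\mathbf Y=\hat{\boldsymbol\Phi}\hat{\mathbf C}^T$ in which every column of $\hat{\boldsymbol\Phi}$ is completable.

We call (2.1) *recoverable* if every competitor consists of the $R$ terms of (2.1) in some order. Every PD of $\mathcal X$ with at most $R$ terms is a competitor. Recoverability therefore amounts to the three conclusions in [14]: the rank is $R$, the CPD is unique, and its terms are determined by the observations.

### 2.2. Observed minors.

A *rectangle* is a tuple $\rho=(i,i',j,j')$ with $i<i'$, $j<j'$ and $\{i,i'\}\times\{j,j'\}\subseteq\Omega$. Let $\mathbf G$ have one row for each rectangle and one column for each pair $r<s$, with entries

$$g_{\rho,(r,s)}=(a_{ir}a_{i's}-a_{is}a_{i'r})(b_{jr}b_{j's}-b_{js}b_{j'r}).$$

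This is the matrix $\mathbf D_{\rm sel}(C_2(\mathbf A)\odot C_2(\mathbf B))$ of [14], without the rows that $\mathbf D_{\rm sel}$ sets to zero.

Let $\mathbf p_{ij}^T=(a_{ir}b_{jr})_{r=1}^R$ be row $(i,j)$ of $\boldsymbol\Phi$. For every symmetric $R\times R$ matrix $\mathbf N$ and every rectangle $\rho$,

$$\mathbf p_{ij}^T\mathbf N\mathbf p_{i'j'}-\mathbf p_{ij'}^T\mathbf N\mathbf p_{i'j}
=\sum_{r,s}n_{rs}\,a_{ir}a_{i's}(b_{jr}b_{j's}-b_{js}b_{j'r})
=\sum_{r<s}g_{\rho,(r,s)}\,n_{rs}.\tag{2.3}$$

In the last step the terms with $r=s$ vanish, and the term $(r,s)$ is combined with the term $(s,r)$.

For $\mathbf N=\mathbf d\mathbf d^T$, the left side is the minor of $\boldsymbol\Phi\mathbf d$ on $\rho$, and (2.3) is the Cauchy–Binet formula. The $2\times2$ minors of a matrix of rank at most 1 vanish, so

$$\boldsymbol\Phi\mathbf d\ \text{completable}\ \Longrightarrow\ \mathbf G\mathbf d^{(2)}=\mathbf 0.\tag{2.4}$$

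### 2.3. Sampling graphs.

Let $\Gamma$ be the bipartite graph with $I$ row vertices, $J$ column vertices and edge set $\Omega$. Let $\Gamma_r$ have the same vertices and only those edges $(i,j)\in\Omega$ for which $a_{ir}b_{jr}\ne0$. This is the restricted graph $\widetilde G^{(r)}$ of [14]. If it is connected, then every row and every column contains an observation, so the requirement [14, (3.6)] need not be listed separately.

Finally, let $S_r$ consist of the row vertices $i$ with $a_{ir}\neq0$ and the column vertices $j$ with $b_{jr}\ne0$. It contains vertices of both kinds.

## 3. Uniqueness from sampled fibers.

### 3.1. Necessary conditions.

We begin with the two conditions that will turn out to characterize recoverability:

$$\boldsymbol\Phi\mathbf d\ \text{completable}\ \Longrightarrow\ \omega(\mathbf d)\le1,\tag{3.1}$$

$$\text{for every }r:\quad\begin{cases}S_r\text{ induces a connected subgraph of }\Gamma,\\ \text{every vertex outside }S_r\text{ has a neighbor in }S_r.\end{cases}\tag{3.2}$$

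The following proposition is used only for the converse. The proof of sufficiency starts in Section 3.2.

**Proposition 3.1.** *If $\mathbf C$ has full column rank and (2.1) is recoverable, then (3.1) and (3.2) hold.*

*Proof.* Suppose that $\boldsymbol\Phi\mathbf d=(\mathbf a\mathbf b^T)_\Omega$ with $\omega(\mathbf d)\ge2$. After reordering the terms and rescaling $\mathbf d$ and $\mathbf a$, we have $d_1=1$ and $d_2\ne0$. Then

$$\mathbf Y=(\boldsymbol\Phi\mathbf d)\,\mathbf c_1^T+\sum_{r\ge2}\boldsymbol\varphi_r(\mathbf c_r-d_r\mathbf c_1)^T .$$

Hence $\mathbf a\circ\mathbf b\circ\mathbf c_1$, omitted if zero, and the tensors $\mathbf a_r\circ\mathbf b_r\circ(\mathbf c_r-d_r\mathbf c_1)$, $r\ge2$, form a competitor. It differs from (2.1), because $\mathbf c_2-d_2\mathbf c_1$ is not proportional to any column of $\mathbf C$.

If (3.2) fails for some $r$, we change $\mathbf a_r\mathbf b_r^T$ without changing its entries in $\Omega$. This gives a competitor whose sum is not $\mathcal X$. There are two cases.

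- A vertex outside $S_r$ has no neighbor in $S_r$. If it is row $i$, add $\mathbf e_i$ to $\mathbf a_r$. If it is column $j$, add $\mathbf e_j$ to $\mathbf b_r$.
- The set $S_r$ splits into two nonempty parts with no edge between them. On the first part, double the entries of $\mathbf a_r$ and halve those of $\mathbf b_r$. A nonzero observed entry has both ends in one part, so it is unchanged. Since $S_r$ contains vertices of both kinds, some row vertex and some column vertex lie in different parts, and the corresponding entry changes. ∎

### 3.2. Recovery of the third factor matrix.

**Proposition 3.2.** *Assume that $\mathbf C$ has full column rank, that $\boldsymbol\Phi$ has no zero column, and that (3.1) holds. Then $\boldsymbol\Phi$ has rank $R$, and every competitor has $R$ terms, which can be ordered and written so that $\hat{\boldsymbol\Phi}=\boldsymbol\Phi$ and $\hat{\mathbf C}=\mathbf C$.*

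*Proof.* The zero vector is completable. So $\boldsymbol\Phi\mathbf d=\mathbf 0$ implies $\omega(\mathbf d)\le1$, and then $\mathbf d=\mathbf 0$ because no column is zero. Thus $\boldsymbol\Phi$ has rank $R$. Since $\mathbf C$ has full column rank,

$$\operatorname{range}(\boldsymbol\Phi)=\operatorname{range}(\mathbf Y)\subseteq\operatorname{range}(\hat{\boldsymbol\Phi}).$$

As $\hat{\boldsymbol\Phi}$ has at most $R$ columns, it has exactly $R$, and they form a basis of $\operatorname{range}(\boldsymbol\Phi)$. They are completable, so by (3.1) they are multiples of columns of $\boldsymbol\Phi$. Being independent, they are nonzero multiples of distinct columns. Reorder the terms and move each multiplier from $\hat{\mathbf a}_r$ to $\hat{\mathbf c}_r$. Then $\hat{\boldsymbol\Phi}=\boldsymbol\Phi$, and $\boldsymbol\Phi\hat{\mathbf C}^T=\boldsymbol\Phi\mathbf C^T$ gives $\hat{\mathbf C}=\mathbf C$. ∎

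### 3.3. Recovery of the whole decomposition.

We can now prove the sufficiency statements of [14, Theorems 3.5 and 3.6].

**Theorem 3.3** (Sørensen and De Lathauwer). *Assume that $\mathbf C$ has full column rank and that*

$$\mathbf G\mathbf d^{(2)}=\mathbf 0\ \Longrightarrow\ \omega(\mathbf d)\le1,\tag{3.3a}$$

$$\Gamma_r\text{ is connected for every }r.\tag{3.3b}$$

*Then $\mathcal X$ has rank $R$, its CPD is unique, and (2.1) is recoverable. Condition (3.3a) holds in particular when $\mathbf G$ has full column rank.*

*Proof.* By (2.4), condition (3.3a) implies (3.1). Each $\Gamma_r$ has an edge, so $\boldsymbol\varphi_r\ne\mathbf 0$. By Proposition 3.2, any competitor can be written so that $\hat{\mathbf c}_r=\mathbf c_r$ and

$$\hat a_{ir}\hat b_{jr}=a_{ir}b_{jr}\qquad\text{for all }(i,j)\in\Omega\text{ and all }r.\tag{3.4}$$

Fix $r$. Label row vertex $i$ with $\hat a_{ir}/a_{ir}$ and column vertex $j$ with $b_{jr}/\hat b_{jr}$. On an edge of $\Gamma_r$ both sides of (3.4) are nonzero, so the labels at its two ends are defined, nonzero and equal. By connectivity, all labels have one value $\lambda$. Hence $\hat{\mathbf a}_r=\lambda\mathbf a_r$ and $\hat{\mathbf b}_r=\lambda^{-1}\mathbf b_r$, and the $r$th terms coincide.

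Finally, if $\mathbf G$ has full column rank, then $\mathbf G\mathbf d^{(2)}=\mathbf 0$ forces $\mathbf d^{(2)}=\mathbf 0$. ∎

The multi-grid criterion [14, Proposition 3.7] is a special case. It asks for full column rank of a matrix whose rows are, up to sign, rows of $\mathbf G$.

One further observation takes care of zero entries in $\mathbf A$ and $\mathbf B$ and gives the exact condition.

**Theorem 3.4.** *Assume that $\mathbf C$ has full column rank. Then (2.1) is recoverable if and only if (3.1) and (3.2) hold.*

*Proof.* Necessity is Proposition 3.1. Conversely, the subgraph induced by $S_r$ is connected and has at least two vertices, so $\boldsymbol\varphi_r\ne\mathbf 0$. Proposition 3.2 again gives $\hat{\mathbf c}_r=\mathbf c_r$ and (3.4). The labeling argument, applied to this subgraph, gives a $\lambda\ne0$ with $\hat a_{ir}=\lambda a_{ir}$ and $\hat b_{jr}=\lambda^{-1}b_{jr}$ on $S_r$.

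A row vertex $i\notin S_r$ has a neighbor $j\in S_r$. There $\hat a_{ir}\hat b_{jr}=0$ and $\hat b_{jr}\ne0$, so $\hat a_{ir}=0=\lambda a_{ir}$. Column vertices outside $S_r$ are handled in the same way. ∎

If $\mathbf A$ and $\mathbf B$ have no zero entries, then (3.2) coincides with (3.3b). If all fibers are observed, then (3.2) is automatic and (2.4) is an equivalence, so Theorem 3.4 reduces to the criterion of [5].

### 3.4. Illustrations.

**The graph condition is not necessary.** Take $I=J=2$, $K=R=1$, $\mathbf a_1=\mathbf b_1=\mathbf e_1$ and $\mathbf c_1=1$. If all fibers are observed, then (2.1) is recoverable, although $\Gamma_1$ has isolated vertices.

Discarding isolated vertices does not repair the condition. For $\Omega=\{(1,1),(2,2)\}$, the graph $\Gamma_1$ would become a single edge, yet $\mathbf b_1$ can be replaced by $\mathbf e_1+\mathbf e_2$ without changing the data.

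**The minor condition is not necessary, even generically.** Take $I=J=4$, $R=2$, any $\mathbf C$ of rank 2, and the pattern

$$\begin{bmatrix}+&\cdot&\cdot&+\\ \cdot&+&\cdot&+\\ \cdot&\cdot&+&+\\ +&+&+&\cdot\end{bmatrix},$$

where $+$ marks an observed fiber. The graph $\Gamma$ is connected. There is no rectangle, so (3.3a) fails for all $\mathbf A$ and $\mathbf B$. We show that (3.1) nevertheless holds generically.

Write $\mathbf v=\boldsymbol\Phi\mathbf d$. Let $\mathbf L$ be the $3\times2$ matrix with entries $a_{kr}b_{kr}$, and put $\mathbf h(\mathbf d)=(v_{k4}v_{4k})_{k=1}^3$. If $\mathbf v=\mathbf Z_\Omega$ with $\mathbf Z$ of rank at most 1, then $v_{k4}v_{4k}=z_{44}v_{kk}$ for $k=1,2,3$. That is, $\mathbf h(\mathbf d)=z_{44}\mathbf L\mathbf d$. Hence the quadratic form

$$q(\mathbf d)=\det[\mathbf L,\ \mathbf h(\mathbf d)]$$

vanishes whenever $\boldsymbol\Phi\mathbf d$ is completable. In particular it vanishes at $\mathbf e_1$ and $\mathbf e_2$. So $q(\mathbf d)=\delta\,d_1d_2$, where $\delta$ is a polynomial in the entries of $\mathbf A$ and $\mathbf B$, and (3.1) holds whenever $\delta\ne0$.

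For $\mathbf a_1=\mathbf b_1=(1,1,1,1)^T$ and $\mathbf a_2=\mathbf b_2=(1,2,3,4)^T$, row $k$ of the determinant is $(1,\ k^2,\ (d_1+4kd_2)^2)$, which gives $\delta=-16$. For this choice, and therefore for generic $\mathbf A$ and $\mathbf B$, we have $\delta\ne0$ and no zero entries. By Theorem 3.4, (2.1) is recoverable.

The necessity proof in [14, Proposition 3.2] uses the converse of (2.4). That converse fails here, because cycles of $\Gamma$ of length six impose equations that the observed minors do not detect.

## 4. An algorithm.

In this section the data are exact, and we make the assumptions of [14, Theorem 3.6]:

$$\mathbf C\text{ and }\mathbf G\text{ have full column rank, and every }\Gamma_r\text{ is connected.}\tag{4.1}$$

### 4.1. Step 1: A basis for the range.

By Proposition 3.2, $\mathbf Y$ has rank $R$. Collect $R$ independent columns of $\mathbf Y$ in a matrix $\mathbf U$. Then $\mathbf U=\boldsymbol\Phi\mathbf F^T$, where $\mathbf F$ is a nonsingular $R\times R$ submatrix of $\mathbf C$. Row $(i,j)$ of $\mathbf U$ is $\mathbf u_{ij}^T$ with $\mathbf u_{ij}=\mathbf F\mathbf p_{ij}$.

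### 4.2. Step 2: From a linear system to an EVD.

Consider the following linear equations in an unknown symmetric $R\times R$ matrix $\mathbf M$:

$$\mathbf u_{ij}^T\mathbf M\mathbf u_{i'j'}=\mathbf u_{ij'}^T\mathbf M\mathbf u_{i'j}\qquad\text{for every rectangle }(i,i',j,j').\tag{4.2}$$

By (2.3) with $\mathbf N=\mathbf F^T\mathbf M\mathbf F$, they say that $\mathbf G\,(n_{rs})_{r<s}=\mathbf 0$. Since $\mathbf G$ has full column rank, this means that $\mathbf N$ is diagonal. The solutions are thus exactly the matrices $\mathbf F^{-T}\mathbf D\mathbf F^{-1}$ with $\mathbf D$ diagonal.

For two solutions $\mathbf M_1,\mathbf M_2$ with $\mathbf M_1$ nonsingular,

$$\mathbf M_2\mathbf M_1^{-1}=\mathbf F^{-T}(\mathbf D_2\mathbf D_1^{-1})\mathbf F^T .$$

Call such a pair *admissible* if this matrix has $R$ distinct eigenvalues. The property can be tested, and it holds for a generic pair because $\mathbf D_1$ and $\mathbf D_2$ are arbitrary. An eigenvector matrix $\mathbf E$ then equals $\mathbf F^{-T}$ up to column order and scaling. Hence $\mathbf U\mathbf E$ equals $\boldsymbol\Phi$ in the same sense.

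### 4.3. Step 3: Reading off the factors.

Reordering and rescaling the factors in (2.1), we may assume that $\mathbf U\mathbf E=\boldsymbol\Phi$. Then $\mathbf C^T=\boldsymbol\Phi^\dagger\mathbf Y$.

Since $\Gamma_r$ is connected, $\mathbf a_r$ and $\mathbf b_r$ have no zero entries and $\Gamma_r=\Gamma$. Normalize $a_{1r}=1$, and traverse a spanning tree of $\Gamma$ from the first row vertex. On each edge, the equation $a_{ir}b_{jr}=(\boldsymbol\varphi_r)_{ij}$ gives the entry at the new vertex by one division.

### 4.4. Summary.

**Algorithm 1.** Input: $\Omega$ and $\mathbf Y$.

1. Select a basis $\mathbf U$ from the columns of $\mathbf Y$.
2. Solve (4.2), choose an admissible pair, and compute an eigenvector matrix $\mathbf E$ of $\mathbf M_2\mathbf M_1^{-1}$.
3. Set $\boldsymbol\Phi=\mathbf U\mathbf E$ and $\mathbf C^T=\boldsymbol\Phi^\dagger\mathbf Y$. Obtain $\mathbf A$ and $\mathbf B$ along a spanning tree of $\Gamma$.

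The three steps above prove the following statement.

**Theorem 4.1.** *Under (4.1) and in exact arithmetic, Algorithm 1 returns the $R$ terms of (2.1), using linear algebra and one $R\times R$ EVD.*

## 5. Conclusion.

When $\mathbf C$ has full column rank, the fiber sampling theorem of [14] follows from two facts. The range of the data has, up to order and scaling, only one basis of completable vectors, and a rank-1 matrix is determined by its nonzero entries on a connected spanning graph. The observed minors certify the first fact but are not necessary for it. Conditions (3.1) and (3.2) are the exact requirements. When $\mathbf G$ also has full column rank and the graphs $\Gamma_r$ are connected, the identity for the minors reduces recovery to one linear system and one EVD.
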